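# Lower Bounds for Model Reduction of Linear Switched Systems: What the Generalized Hankel Singular Values Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the Hankel singular values of the generalized Gramians of Pontes Duff, Grundel and Benner limit the accuracy of every reduced model of a linear switched system. We assume that the standard norm condition for the existence of these Gramians, and its transpose, hold with margin $\theta=e^{-\gamma}<1$, and we normalize the input and output matrices. First, if $\sigma_{r+1}\ge e^{-\ell}$, then every model of order $r$ has worst-case $L_2$ error at least $\exp(-\ell^2/\gamma-O(\ell\log\ell))$, whatever the dimension and the norm of the reference mode. For reduced models that satisfy the same assumptions, the leading term improves to $\ell^2/(2\gamma)$, and two-mode examples show that this constant is optimal. Second, if the reference mode is parabolic, for instance symmetric, the lower bound becomes a power of $\sigma_{r+1}$. Finally, we construct systems that satisfy the hypothesis of the known error bound, but on which balanced truncation of every order is superpolynomially worse than a model of order one.

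## 1 Introduction

Let $\Sigma$ be the continuous-time linear switched system (LSS)

$$
\Sigma:\quad \dot x(t)=A_{q(t)}x(t)+B_{q(t)}u(t),\qquad y(t)=C_{q(t)}x(t),\qquad x(0)=0, \tag{1}
$$

with state $x(t)\in\mathbb R^n$, input $u(t)\in\mathbb R^m$ and output $y(t)\in\mathbb R^p$. The switching signal $q$ is an arbitrary piecewise constant function with values in $\Omega=\{1,\dots,M\}$. A reduced model $\hat\Sigma$ is a system of the same form, with state in $\mathbb R^r$, driven by the same $q$ and $u$. For $0<T\le\infty$, its error is

$$
\|\Sigma-\hat\Sigma\|_T=\sup_q\ \sup_{\|u\|_{L_2}\le 1}\|y-\hat y\|_{L_2(0,T)} .
$$

For a stable system with one mode, the Hankel singular values control this error from both sides. Balanced truncation achieves $2\sum_{i>r}\sigma_i$, and no model of order $r$ does better than $\sigma_{r+1}$ (see [2]). The second fact is what allows one to conclude from a plot of singular values that a system cannot be reduced further.

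For switched systems, upper error bounds are available from linear matrix inequalities [3], coupled Gramians [4] and envelope systems [5]; see also [6] for a recent use of a posteriori estimators. Pontes Duff, Grundel and Benner [1] introduced Gramians that solve two generalized Lyapunov equations. They proved that the ranges of these Gramians are the reachable and observable spaces, and obtained the bound $2\sum_{i>r}\sigma_i$ under an additional assumption. The same equations occur for bilinear systems, where they give lower bounds on control energy [7, 8] and upper bounds on output errors [9, 10]. In [10], the singular values are those of a Hankel operator built from Volterra kernels, so they bound the error from below in the norm of that operator. We are not aware of a lower bound, in terms of these singular values, on the error that switching signals actually produce.

This paper asks whether a large generalized Hankel singular value forces such an error. The difficulty is that the Gramians measure Volterra kernels in $L_2$, whereas a switching signal tests them only against products of bounded functions of one time variable. We show that the resulting loss is quasi-polynomial: under the assumptions of Definition 1, a singular value $\sigma$ forces an error $\exp(-O(\log^2(1/\sigma)))$, and no better order is possible. We determine the leading constant when the reduced model obeys the same assumptions, and find it within a factor of two otherwise. The superpolynomial loss disappears when the reference mode is parabolic.

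The proofs use several known tools. These are the tensor-train truncation of Oseledets [12], a multilinear Grothendieck inequality of the type proved by Blei [13], and the Borsuk–Ulam argument from the theory of widths [15]. The examples chain matrices with entries of equal modulus, an idea that goes back to Bohnenblust and Hille [16].

**Outline.** Section 2 recalls the Gramians and fixes the assumptions. Section 3 compares the Gramians with the trajectories of (1). Section 4 derives the lower bounds, and Section 5 gives the examples. Section 6 concludes, and Appendix A proves the comparison theorem.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\mathbb B$ for the closed unit ball. For $X\ge0$, we put $\|z\|_X=(z^TXz)^{1/2}$. Logarithms are natural unless a base is shown.

## 2 Generalized Gramians and admissible systems

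### 2.1 Generalized Gramians

As in [1], take $A=A_1$ as the reference mode and put $D_j=A_j-A_1$. The Gramians solve

$$
\begin{aligned}
A\mathcal P+\mathcal PA^T+\sum_{j=1}^M\big(D_j\mathcal PD_j^T+B_jB_j^T\big)&=0,\\
A^T\mathcal Q+\mathcal QA+\sum_{j=1}^M\big(D_j^T\mathcal QD_j+C_j^TC_j\big)&=0.
\end{aligned} \tag{2}
$$

The first is defined by the series

$$
z^T\mathcal Pz=\sum_{k=0}^\infty\ \sum_{j_0,\dots,j_k\in\Omega}\ \int_{\mathbb R_+^{k+1}}\big\|z^Te^{At_k}D_{j_k}\cdots e^{At_1}D_{j_1}e^{At_0}B_{j_0}\big\|^2\,dt , \tag{3}
$$

and $\mathcal Q$ is the same Gramian for the dual system $(A_j^T,C_j^T,B_j^T)$. The generalized Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$ are the singular values of $\mathcal Q^{1/2}\mathcal P^{1/2}$.

Balanced truncation [1, Algorithm 1] projects (1) using $r$ dominant right and left eigenvectors of $\mathcal P\mathcal Q$. We denote the result by $\Sigma_r^{BT}$. Assumption 1 of [1] requires $\mathcal P,\mathcal Q>0$ and, for $i=2,\dots,M$,

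$$
\begin{aligned}
D_i\mathcal P+\mathcal PD_i^T&\le\sum_jD_j\mathcal PD_j^T+\sum_{j\ne i}B_jB_j^T,\\
D_i^T\mathcal Q+\mathcal QD_i&\le\sum_jD_j^T\mathcal QD_j+\sum_{j\ne i}C_j^TC_j.
\end{aligned} \tag{4}
$$

Under that assumption, [1, Theorem 4] and [3, Theorem 6] give

$$
\|\Sigma-\Sigma^{BT}_r\|_\infty\le2\sum_{i>r}\sigma_i . \tag{5}
$$

Our lower bounds do not use (4).

### 2.2 Admissible systems

Fix $M\ge2$, $\alpha>0$, $\beta\ge1$ and $0<\theta<1$, and put $\gamma=\log(1/\theta)$. Throughout, $c,c_0,c_1,\dots$ denote positive constants that depend only on $M,\alpha,\beta,\theta$. The value of $c$ may change from line to line.

**Definition 1 (Admissible and parabolic systems).** An LSS is *admissible* if

$$
\|e^{At}\|\le\beta e^{-\alpha t}\quad(t\ge0), \tag{6a}
$$

$$
\Big\|\sum_jD_jD_j^T\Big\|\le\frac{2\alpha\theta}{\beta^2},\qquad \Big\|\sum_jD_j^TD_j\Big\|\le\frac{2\alpha\theta}{\beta^2}, \tag{6b}
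$$

$$
\sum_j\|B_j\|_F^2\le1,\qquad\sum_j\|C_j\|_F^2\le1. \tag{6c}
$$

For $\mu\ge2$, it is *$\mu$-parabolic* if, in addition, $t\|Ae^{At}\|\le\mu$ for all $t>0$.

Condition (6a) and the first half of (6b) are the existence condition of [11] used in [1, Theorem 1], with an explicit margin. For two modes, the two halves of (6b) coincide. Condition (6c) only fixes the units of $u$ and $y$. Admissibility places no upper bound on $n$, $m$, $p$ or $\|A\|$. An admissible system with symmetric $A$ is $2$-parabolic. Both notions are preserved by duality.

For every vector $v$, conditions (6a) and (6b) give

$$
\sum_j\int_0^\infty\|D_je^{At}v\|^2dt\le\theta\|v\|^2,\qquad \sum_j\int_0^\infty\|D_j^Te^{A^Tt}v\|^2dt\le\theta\|v\|^2. \tag{7}
$$

Hence the term of index $k$ in (3) is at most $\beta^2\theta^k\|z\|^2/(2\alpha)$. In particular, the Gramians exist and $\|\mathcal P\|,\|\mathcal Q\|\le c$.

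## 3 Gramians and switched trajectories

We compare the Gramians with two quantities defined directly by (1).

**Definition 2 (Reachability and observability seminorms).** For $0<T<\infty$, let $\mathcal X_T$ be the set of states $x(T)$ of (1), over all $q$ and all $u$ with $\|u\|_{L_2}\le1$. Put

$$
\rho_T(z)=\sup_{x\in\mathcal X_T}z^Tx,\qquad \omega_T(x)=\sup_q\|y_{x,q}\|_{L_2(0,T)},
$$

where $y_{x,q}$ is the output for the initial state $x$ and zero input.

The set $\mathcal X_T$ is bounded and symmetric. It grows with $T$, because an input can be delayed. Reversing time shows that $\omega_T$ is the seminorm $\rho_T$ of the dual system.

By [1, Theorem 3], $\mathcal Pz=0$ whenever $\rho_T(z)=0$ for all $T$. The next theorem makes this implication quantitative, uniformly over all admissible systems.

**Theorem 1 (Comparison inequalities).** There is a constant $c$ such that, for every admissible LSS, every $a\ge0$, every finite $T\ge c(a+1)$ and all $x,z\in\mathbb R^n$,

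$$
\|z\|_{\mathcal P}\le L(a)\rho_T(z)+e^{-a}\|z\|, \tag{8a}
$$

$$
\|x\|_{\mathcal Q}\le L(a)\omega_T(x)+e^{-a}\|x\|, \tag{8b}
$$

where

$$
L(a)=\exp\Big(\frac{a^2}{2\gamma}+c(a+1)\log(a+2)\Big).
$$

For a $\mu$-parabolic LSS, the inequalities also hold with $L(a)=\mu^{c(a+1)}$.

*Proof.* Inequality (8a) is proved in Appendix A, and (8b) follows by duality. ∎

The two sides of (8a) are support functions of compact convex sets. Therefore (8a) is equivalent to

$$
\mathcal P^{1/2}\mathbb B\subset L(a)\,\overline{\operatorname{conv}}\,\mathcal X_T+e^{-a}\mathbb B . \tag{9}
$$

We use it in this form in the next section.

## 4 Lower bounds for model reduction

### 4.1 The error of a reduced model

We now state the main result.

**Theorem 2 (Lower error bounds).** There is a constant $c$ with the following property. Let $\Sigma$ be admissible, let $0\le r<n$ and $\ell\ge2$, and suppose that $\sigma_{r+1}\ge e^{-\ell}$. Let $\hat\Sigma$ be any LSS of order at most $r$, and let $c\ell\le T\le\infty$.

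(a) In all cases,
$$\|\Sigma-\hat\Sigma\|_T\ge\exp\Big(-\frac{\ell^2}{\gamma}-c\,\ell\log\ell\Big).$$

(b) If $\hat\Sigma$ is also admissible, then
$$\|\Sigma-\hat\Sigma\|_T\ge\exp\Big(-\frac{\ell^2}{2\gamma}-c\,\ell\log\ell\Big).$$

(c) If $\Sigma$ is $\mu$-parabolic, then $\|\Sigma-\hat\Sigma\|_T\ge\mu^{-c\ell}$.

*Proof.* We apply Theorem 1 only with $a\le c\ell$, so one horizon $T_0=c\ell$ serves throughout. The error is nondecreasing in the horizon, and it suffices to bound $\varepsilon=\|\Sigma-\hat\Sigma\|_{2T_0}$. We may assume that $\hat\Sigma$ has order exactly $r$, since lowering $r$ preserves the hypothesis.

*Parts (a) and (c).* Let $\mathcal K\subset\mathbb R^n\times\mathbb R^r$ be the convex hull of the pairs $(x(T_0),\hat x(T_0))$ produced by a common switching signal and a common input of norm at most one. This set is symmetric.

Fix a switching signal on $[T_0,2T_0]$ and apply zero input there. Then $\|y-\hat y\|_{L_2(T_0,2T_0)}$ is a seminorm of the pair of states at time $T_0$. It is at most $\varepsilon$ on the generators of $\mathcal K$, and hence on $\mathcal K$. Consequently,

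$$
(x,0)\in\mathcal K\quad\Longrightarrow\quad\omega_{T_0}(x)\le\varepsilon. \tag{10}
$$

Let $\mathbb S$ be the unit sphere in the span of $r+1$ leading right singular vectors of $\mathcal Q^{1/2}\mathcal P^{1/2}$. By (9), for each $v\in\mathbb S$ there is a point $(x,\hat x)\in L(a)\mathcal K$ with

$$
\|x-\mathcal P^{1/2}v\|<2e^{-a}. \tag{11}
$$

The same point works in a neighborhood of $v$. A partition of unity therefore gives a continuous map $f:\mathbb S\to L(a)\mathcal K$ satisfying (11) at every $v$. By convexity and symmetry, the odd map $(f(v)-f(-v))/2$ has the same properties.

Its second component is a continuous odd map from an $r$-dimensional sphere to $\mathbb R^r$. By the Borsuk–Ulam theorem, it vanishes at some $v$. The first component $x$ at that point satisfies $\|x\|\le c$ and, by (10), $\omega_{T_0}(x)\le L(a)\varepsilon$. Now (11) and (8b) give

$$
\sigma_{r+1}\le\|\mathcal P^{1/2}v\|_{\mathcal Q}\le\|x\|_{\mathcal Q}+ce^{-a}\le L(a)^2\varepsilon+ce^{-a}.
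$$

With $a=\ell+c_0$ and $c_0$ large, we obtain $\varepsilon\ge e^{-\ell}/(2L(a)^2)$. The two forms of $L$ give (a) and (c).

*Part (b).* Consider the system $\Sigma_e$ with matrices

$$
\begin{bmatrix}A_j&0\\0&\hat A_j\end{bmatrix},\qquad \frac1{\sqrt2}\begin{bmatrix}B_j\\ \hat B_j\end{bmatrix},\qquad \frac1{\sqrt2}\begin{bmatrix}C_j&-\hat C_j\end{bmatrix}.
$$

It is admissible, and its output is $(y-\hat y)/2$. By (3), the leading diagonal blocks of its Gramians are $\mathcal P/2$ and $\mathcal Q/2$.

Split $\mathcal P_e^{1/2}$ into block rows $R_1,R_2$ and $\mathcal Q_e^{1/2}$ into block columns $S_1,S_2$. Then $\mathcal Q_e^{1/2}\mathcal P_e^{1/2}=S_1R_1+S_2R_2$. The first term has the singular values $\sigma_i/2$, apart from zeros, and the second has rank at most $r$. Thus some $x\in\mathcal P_e^{1/2}\mathbb B$ satisfies $\|x\|_{\mathcal Q_e}\ge e^{-\ell}/2$.

From here on, $\mathcal X_{T_0}$ and $\omega_{T_0}$ refer to $\Sigma_e$. As in (10), $\omega_{T_0}\le\varepsilon$ on $\overline{\operatorname{conv}}\,\mathcal X_{T_0}$. Let $N=\lceil\ell+2\log\ell+c_0\rceil$. For $i=0,\dots,N$, use (9) to choose

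$$
x_i\in L(i)\,\overline{\operatorname{conv}}\,\mathcal X_{T_0},\qquad\|x-x_i\|\le e^{-i},
$$

and put $x_{-1}=0$. Then $\|x_i-x_{i-1}\|\le ce^{-i}$ and $\omega_{T_0}(x_i-x_{i-1})\le2L(i)\varepsilon$. Inequality (8b) with $a=N-i$ yields

$$
\|x_i-x_{i-1}\|_{\mathcal Q_e}\le2L(N-i)L(i)\varepsilon+ce^{-N}.
$$

Sum over $i$, add the remainder $x-x_N$, and use $i^2+(N-i)^2\le N^2$. This gives

$$
\tfrac12e^{-\ell}\le\varepsilon\exp\Big(\frac{N^2}{2\gamma}+cN\log N\Big)+c(N+2)e^{-N}.
$$

For $c_0$ large, the last term is at most $e^{-\ell}/4$. Since $N^2\le\ell^2+c\ell\log\ell$, part (b) follows. ∎

Parts (a) and (c) require neither stability nor the existence of Gramians for $\hat\Sigma$. They also hold for reduced models with mode-dependent state dimensions at most $r$ and linear resets at the switching times, as in [4]. For these, define $\mathcal K$ using only signals that are in mode 1 just before $T_0$, and use the left limit of $\hat x$. This restriction does not change the closure of $\mathcal X_{T_0}$, so the proof is the same.

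### 4.2 A consequence for balanced truncation

Let $E_r$ be the infimum of $\|\Sigma-\hat\Sigma\|_\infty$ over all LSS of order at most $r$.

**Corollary 1 (Comparison with the best models).** There is a constant $c_1$ such that every $\mu$-parabolic LSS satisfies $\sigma_{r+1}\le cE_r^{1/\nu}$, where $\nu=c_1\log\mu$. If Assumption 1 of [1] also holds, then

$$
\|\Sigma-\Sigma_r^{BT}\|_\infty\le c\sum_{i=r}^{n-1}E_i^{1/\nu}.
$$

*Proof.* Theorem 2(c) gives $\min\{\sigma_{r+1},e^{-2}\}\le E_r^{1/\nu}$. Since $\sigma_1\le c$, the first claim follows. The second follows from (5). ∎

Under these assumptions, if any reduction method converges geometrically in $r$, uniformly in $n$, then so does balanced truncation. The next section shows that no uniform power law holds for admissible systems in general.

## 5 Examples

In this section, $M=2$, $\beta=1$ and $B_2=0$, $C_2=0$. Both examples are built from the following chain of oscillators.

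Let $w\ge2$ be a power of two and $k\ge1$. The state is $(x_0,\dots,x_k)\in(\mathbb C^w)^{k+1}$, regarded as a real vector. Let $U$ be an orthogonal Hadamard matrix, with entries $\pm w^{-1/2}$. Put

$$
F_j=\begin{cases}2\pi\operatorname{diag}(0,1,\dots,w-1),&j\text{ even},\\ 2\pi w\operatorname{diag}(0,1,\dots,w-1),&j\text{ odd},\end{cases}\qquad F=\operatorname{diag}(F_0,\dots,F_k).
$$

Define $(Sx)_0=0$ and $(Sx)_j=Ux_{j-1}$, and let

$$
A=-\alpha I+\mathrm iF,\qquad D_2=dS,\qquad d=\sqrt{2\alpha\theta}. \tag{12}
$$

Conditions (6a) and (6b) hold, and both modes are Hurwitz. Moreover,

$$
t\|Ae^{At}\|\le\frac{\|A\|}{e\alpha}\le1+\frac{3w^2}{\alpha}. \tag{13}
$$

Each link of the chain involves $w^2$ distinct frequencies. A bounded switching signal must divide its energy among them, which leads to the following estimate.

**Proposition 1 (Gain of the chain).** Suppose that the input enters only $x_0$, the output depends only on $x_k$, and $\|B_1\|,\|C_1\|\le1$. For every switching signal, the $L_2$ gain of the chain is at most

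$$
\frac6\alpha\Big(\frac{c\log w}{\sqrt w}\Big)^k. \tag{14}
$$

*Proof.* Let $\chi$ be the indicator function of mode 2, and put $V(t)=\chi(t)e^{-\mathrm iFt}Se^{\mathrm iFt}$. Each subdiagonal block of $V$ has entries $\pm w^{-1/2}\chi(t)e^{2\pi\mathrm i n_{ab}t}$. Here $n_{ab}=b-wa$ or $n_{ab}=wb-a$, according to the parity of the block, and $0\le a,b<w$. Within a block these integers are distinct. Bessel's inequality, applied to the Frobenius norm of each block, gives

$$
\Big\|\int_JV(t)\,dt\Big\|\le\sqrt{|J|/w}\qquad\text{for every interval }J\text{ with }|J|\le1. \tag{15}
$$

Put

$$
\zeta=\frac{\min\{1,\alpha/4\}}{1+2\log_2w},\qquad\lambda=\zeta\sqrt w.
$$

Let $\Psi_\lambda(J)$ be the transition matrix of $\dot x=\lambda Vx$ over $J$, and write $\Psi_\lambda(J)=I+\lambda\int_JV+R(J)$. We estimate $R$ by dyadic subdivision, as in Young integration. Let $t_i=2^i/w$ for $0\le i\le\log_2w$. We claim that

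$$
\|R(J)\|\le(1+2i)\zeta^2t_i\qquad\text{whenever }|J|\le t_i. \tag{16}
$$

For $i=0$, we have $\|V\|\le1$ and $\lambda t_0\le1$, so $\|R(J)\|\le(\lambda t_0)^2=\zeta^2t_0$. Whenever (16) holds for $i$, its right-hand side is at most $\zeta\sqrt{t_i}$. Together with (15), this gives

$$
\|\Psi_\lambda(J)-I\|\le2\zeta\sqrt{t_i}\qquad(|J|\le t_i).
$$

An interval $J$ with successive halves $J_1,J_2$ satisfies

$$
R(J)=R(J_1)+R(J_2)+(\Psi_\lambda(J_2)-I)(\Psi_\lambda(J_1)-I).
$$

If $|J|\le t_{i+1}$, the norm of this sum is at most $2(1+2i)\zeta^2t_i+4\zeta^2t_i=(3+2i)\zeta^2t_{i+1}$. This proves (16).

It follows that $\|\Psi_\lambda(J)\|\le1+2\zeta$ for $|J|\le1$. Hence $\|\Psi_\lambda([s,t])\|\le3e^{\alpha(t-s)/2}$ for all $s\le t$.

The transition matrix of the chain is $e^{-\alpha(t-s)}e^{\mathrm iFt}\Psi_d([s,t])e^{-\mathrm iFs}$. The block $(k,0)$ of $\Psi_\lambda$ is homogeneous of degree $k$ in $\lambda$. The input-output kernel therefore has norm at most $3(d/\lambda)^ke^{-\alpha(t-s)/2}$. The convolution inequality gives (14). ∎

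We also use the scalar system $\Gamma_s$ with $A_1=A_2=-\alpha$ and $B_1=C_1=\sqrt{2\alpha s}$. Its singular value is $s$, and its gain for $q\equiv1$ is $2s$. In the direct sums below, each summand has its own inputs and outputs.

### 5.1 Example 1: Sharpness of the lower bounds

**Theorem 3 (Sharpness).** Let $M=2$ and $\beta=1$. There is a constant $c$ such that the following hold for all $\ell\ge c$ and all integers $0\le r\le e^\ell/(4\alpha)$.

(a) There are an admissible $\Sigma$ with $\sigma_{r+1}\ge e^{-\ell}$ and an admissible $\hat\Sigma$ of order $r$ such that
$$\|\Sigma-\hat\Sigma\|_\infty\le\exp\Big(-\frac{\ell^2}{2\gamma}+c\,\ell\log\ell\Big).$$

(b) If $c\le\mu\le e^\ell$, there are a $\mu$-parabolic $\Sigma$ with $\sigma_{r+1}\ge e^{-\ell}$ and an admissible $\hat\Sigma$ of order $r$ such that $\|\Sigma-\hat\Sigma\|_\infty\le\mu^{-\ell/(8\gamma)}$.

*Proof.* First let $B_1$ be $(4w)^{-1/2}$ times the inclusion of $\mathbb R^{2w}$ as the block $x_0$. Then (3) gives

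$$
\mathcal P=\frac1{8\alpha w}\operatorname{diag}(I,\theta I,\dots,\theta^kI). \tag{17}
$$

Let $z$ be the unit vector that selects the real part of the first coordinate of $x_k$. This coordinate has frequency zero, so $A^Tz=-\alpha z$.

The Gramian (17) is the average of the Gramians for $B_1=b/\sqrt2$, where $b$ runs over the $2w$ real coordinate vectors of $x_0$. For at least one such $b$, therefore, $z^T\mathcal Pz\ge\theta^k/(8\alpha w)$. Take this single input and the single output $C_1=z^T/\sqrt2$. The first term of the series for $\mathcal Q$ is $zz^T/(4\alpha)$. Thus the chain satisfies

$$
\sigma_1^2\ge\frac{z^T\mathcal Pz}{4\alpha}\ge\frac{\theta^k}{32\alpha^2w}.
$$

Take $k=\lfloor\ell/\gamma\rfloor$. Then $\sigma_1\ge e^{-\ell}$ whenever $w\le e^\ell/(32\alpha^2)$.

Let $\hat\Sigma$ be the direct sum of $r$ copies of $\Gamma_{e^{-\ell}}$, and let $\Sigma$ be the direct sum of $\hat\Sigma$ and the chain. The bound on $r$ ensures (6c). Both systems are admissible, $\sigma_{r+1}(\Sigma)\ge e^{-\ell}$, and the error is bounded by (14).

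For (a), take the largest power of two $w\le e^\ell/(32\alpha^2)$. Then $|\log w-\ell|\le c$, and (14) gives the claim.

For (b), take the largest power of two with $1+3w^2/\alpha\le\mu$. By (13), $\Sigma$ is $\mu$-parabolic. For large $\mu$, we have $w\le\mu/(32\alpha^2)\le e^\ell/(32\alpha^2)$, and the base of the power in (14) is at most $\mu^{-1/5}$. For large $\ell$, the error is then at most $(6/\alpha)\mu^{-k/5}\le\mu^{-\ell/(8\gamma)}$. ∎

Thus the constant $1/(2\gamma)$ in Theorem 2(b) cannot be improved, and the exponent $\nu$ in the singular value bound of Corollary 1 must grow like $\log\mu$. For $r=0$, these examples have one input and one output.

### 5.2 Example 2: Balanced truncation can discard the wrong state

**Theorem 4 (Superpolynomial loss).** Let $M=2$, $\beta=1$ and $\alpha\ge2$. There are admissible systems satisfying Assumption 1 of [1], with $\ell=\log(1/\sigma_n)$ arbitrarily large, such that

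$$
\|\Sigma-\Sigma_r^{BT}\|_\infty\ge2e^{-\ell}\qquad\text{for every }1\le r<n,
$$

while an admissible model of order one has error at most $\exp\big(-\ell^2/(4\gamma)+c\,\ell\log\ell\big)$. The numbers of inputs and outputs grow with $\ell$.

*Proof.* Give the chain the input matrix leading to (17) and the output $C_1x=(4w)^{-1/2}x_k$. Then

$$
\mathcal Q=\frac1{8\alpha w}\operatorname{diag}(\theta^kI,\dots,\theta I,I),
$$

so all its singular values equal $s=\theta^{k/2}/(8\alpha w)$.

Since $A\mathcal P+\mathcal PA^T=-2\alpha\mathcal P$ and $B_2=0$, equation (2) shows that the right-hand side of the first inequality in (4) is $2\alpha\mathcal P$. Also, $\|\mathcal P^{-1/2}D_2\mathcal P^{1/2}\|=d/\sqrt\theta=\sqrt{2\alpha}$. Hence, for $\alpha\ge2$,

$$
D_2\mathcal P+\mathcal PD_2^T\le2\sqrt{2\alpha}\,\mathcal P\le2\alpha\mathcal P.
$$

The inequality for $\mathcal Q$ follows in the same way. The scalar systems satisfy (4) because their matrix $D_2$ is zero.

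Let $\Sigma$ be the direct sum of the chain and $\Gamma_{s/2}$. It is admissible, satisfies Assumption 1 of [1], and has $\sigma_n=s/2$. For $r<n$, the dominant right and left eigenvectors of $\mathcal P\mathcal Q$ lie in the chain. Balanced truncation thus deletes the scalar channel, and its error for $q\equiv1$ is at least $s=2e^{-\ell}$.

The error of the model $\Gamma_{s/2}$, extended by zero on the other channels, is bounded by (14). Take $k=\lceil2\log w/\gamma\rceil$. Then $|\ell-2\log w|\le c$, and letting $w$ grow gives the claim. ∎

## 6 Conclusion

For admissible systems, the generalized Hankel singular values limit the accuracy of every reduced model, with constants independent of the dimension and of $\|A_1\|$. The limit is a power of $\sigma_{r+1}$ for parabolic systems and only quasi-polynomial in general. For oscillatory systems, a singular value can greatly overstate the importance of a state, even when the error bound (5) is valid.

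The leading constant in the exponent is $1/(2\gamma)$ for admissible reduced models, with sharpness shown for $M=2$ and $\beta=1$. For arbitrary reduced models of those systems, it lies between $1/(2\gamma)$ and $1/\gamma$, and its exact value remains open.

## A Appendix: Proof of Theorem 1

We divide the domain of each kernel in (3) into boxes. On each box, we compare the $L_2$ norm of the kernel with its correlation with products of bounded functions. We then recover these correlations from trajectories of (1).

Let $X=X_0\times\dots\times X_k$ be a product of finite measure spaces. For a bounded measurable $h:X\to\mathbb R$, put

$$
\|h\|_\square=\sup_{|g_i|\le1}\Big|\int_Xh(x)\,g_0(x_0)\cdots g_k(x_k)\,dx\Big|.
$$

The first proposition is an inequality of Blei's type [13]. To have an explicit constant, we adapt the truncation proof of Grothendieck's inequality (see [14, Chapter 1]).

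**Proposition 2.** Let $G_i$ be measurable matrix functions on $X_i$ with $\|G_i\|_F\le1$, whose product $G_k\cdots G_0$ is scalar. Then

$$
\Big|\int_Xh\,G_k\cdots G_0\Big|\le\Lambda_k\|h\|_\square,\qquad\Lambda_k=2(3k+3)^{k+1}.
$$

*Proof.* Let $\Xi$ be the supremum of the left-hand side over all such functions, of all sizes. It is at most $\|h\|_{L_1}$, and so is finite.

Let $\xi_1,\dots,\xi_k$ be independent uniform sign vectors of the intermediate dimensions, and put $\xi_0=\xi_{k+1}=1$. The variables $f_i=\xi_{i+1}^TG_i\xi_i$ satisfy

$$
\mathbb E\prod_if_i=G_k\cdots G_0,\qquad\mathbb Ef_i^2\le1,\qquad\mathbb Ef_i^4\le9.
$$

The last bound follows from $\mathbb E(\xi^Tv)^4\le3\|v\|^4$, applied in each sign vector, and Minkowski's inequality.

Let $g_i$ be $f_i$ clipped to $[-R,R]$, where $R=3k+3$. The remainder $e_i=f_i-g_i$ satisfies $|e_i|\le f_i^2/(4R)$. Hence $(\mathbb Ee_i^2)^{1/2}\le1/(4k+4)$.

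For any functions $\varphi_i(x_i,\xi_i,\xi_{i+1})$, the expectation $\mathbb E\prod_i\varphi_i$ is again a matrix product. Its factors have entries $\sqrt{\Pr(\xi_{i+1})\Pr(\xi_i)}\,\varphi_i$ and Frobenius norms $(\mathbb E\varphi_i^2)^{1/2}$. Expanding $\prod_ig_i=\prod_i(f_i-e_i)$ therefore gives

$$
\Xi\le R^{k+1}\|h\|_\square+\Big[\Big(1+\frac1{4k+4}\Big)^{k+1}-1\Big]\Xi .
$$

The bracket is less than $1/2$, and the claim follows. ∎

For $0\le i<k$, view $h$ as the kernel of an operator from $L_2(X_{i+1}\times\dots\times X_k)$ to $L_2(X_0\times\dots\times X_i)$. Let $\tau_i$ be its trace norm.

**Proposition 3.** Suppose that $|h|\le H$, the $\tau_i$ are finite, and $X$ has total mass $|X|$. For every integer $w\ge1$,

$$
\int_Xh^2\le\frac1w\sum_{i=0}^{k-1}\tau_i^2+8^{k+1}H^{7/4}|X|^{3/4}\big(\Lambda_kw^{k/2}\|h\|_\square\big)^{1/4}. \tag{18}
$$

*Proof.* Rescaling one of the measures multiplies all terms by the same factor. We may thus assume that all measures are probabilities and that $H>0$.

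We first apply the tensor-train truncation of [12]. At step $i=0,\dots,k-1$, regard the current function as an operator across the $i$-th cut. Project it onto the span $V_i$ of its $w$ leading left singular vectors, or onto its range if that is smaller. Then $V_i\subset V_{i-1}\otimes L_2(X_i)$, with $V_{-1}=\mathbb R$.

The earlier projections act on one side of the cut, so the operator at step $i$ has trace norm at most $\tau_i$. Its discarded singular values are each at most $\tau_i/w$ and have sum at most $\tau_i$. The squared error at this step is therefore at most $\tau_i^2/w$. The projections are nested, so the final function $\tilde h$ is an orthogonal projection of $h$, and

$$
\int h^2=\|h-\tilde h\|_{L_2}^2+\int h\tilde h\le\frac1w\sum_i\tau_i^2+\int h\tilde h. \tag{19}
$$

Let $\phi_i$ be a column of orthonormal basis functions of $V_i$, with $\phi_{-1}=1$. Then $\phi_i=G_i(x_i)\phi_{i-1}$ for $i<k$, and $\tilde h=G_k(x_k)\phi_{k-1}$. Thus $\tilde h=G_k\cdots G_0$, where

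$$
\int\|G_i\|_F^2=\dim V_i\le w\quad(i<k),\qquad\int\|G_k\|_F^2=\|\tilde h\|_{L_2}^2\le H^2.
$$

Put $f_i=\|G_i\|_F/\sqrt w$ for $i<k$, and $f_k=\|G_k\|_F/H$. Partition $X_i$ into

$$
S_{i,0}=\{f_i\le1\},\qquad S_{i,l}=\{2^{l-1}<f_i\le2^l\}\quad(l\ge1).
$$

The set $S_{i,l}$ has measure at most $4^{1-l}$. For a multi-index $l=(l_0,\dots,l_k)$ with sum $|l|$, let $Z_l$ be the absolute value of the integral of $h\tilde h$ over $\prod_iS_{i,l_i}$. The Cauchy–Schwarz inequality and Proposition 2 give, respectively,

$$
Z_l\le H^22^{k+1-|l|},\qquad Z_l\le H2^{|l|}\Lambda_kw^{k/2}\|h\|_\square.
$$

Take their geometric mean with weights $3/4$ and $1/4$, and use $\sum_l2^{-|l|/2}\le4^{k+1}$. Together with (19), this proves (18). ∎

We now return to the LSS. Fix a unit vector $z$, a horizon $T\ge1$, an integer $k\ge0$ and modes $j_0,\dots,j_k$. Write the columns of $B_{j_0}$ as $\delta_lb_l$ with $\|b_l\|=1$, and give the index $l$ the mass $\delta_l^2$. By (6c), these masses have sum at most one, even after summing over $j_0$.

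For $0\le s_0<\dots<s_k<T$, put $s_{k+1}=T$, $t_i=s_{i+1}-s_i$, and

$$
h(s,l)=z^Te^{At_k}D_{j_k}\cdots e^{At_1}D_{j_1}e^{At_0}b_l. \tag{20}
$$

The integral of $h^2$ is the part of the corresponding term of (3) with $\sum_it_i\le T$. With $\kappa=\beta\max\{1,\sqrt{2\alpha}\}$, we have $|h|\le\kappa^{k+1}$.

Call an interval dyadic if it arises from $[0,T)$ by repeated halving. For each $i<k$, exactly one dyadic interval $I_i$ has $s_i$ in its left half $I_i^-$ and $s_{i+1}$ in its right half $I_i^+$. Denote its midpoint by $\bar s_i$. The points with given $I_0,\dots,I_{k-1}$ form a box

$$
\mathcal J=J_0\times\dots\times J_k,\qquad J_i=I_{i-1}^+\cap I_i^-,
$$

where $I_{-1}^+=I_k^-=[0,T)$. The nonempty boxes, which we call *cells*, partition the simplex. On a cell, we define $\|h\|_\square$ and $\tau_i$ using $X_0=J_0\times\{1,\dots,m\}$ and $X_i=J_i$ for $i\ge1$. In particular, $|X|\le|\mathcal J|$.

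**Proposition 4.** For an admissible LSS,

$$
\sum_{\mathcal J}|\mathcal J|^{3/4}\le6^{k+1}e^T,\qquad \sum_{j_0,\dots,j_k}\sum_{\mathcal J}\tau_i^2\le\frac{\beta^4\theta^k}{2\alpha}\quad(0\le i<k). \tag{21}
$$

*Proof.* Intersecting dyadic intervals are nested, and $|I_i^\pm|\ge t_i/2$. Hence the cell $\mathcal J(s)$ containing $s$ has volume at least $2^{-k-1}\prod_{i=0}^k\min\{1,t_i\}^2$. Since $\sum_it_i\le T$,

$$
\sum_{\mathcal J}|\mathcal J|^{3/4}=\int|\mathcal J(s)|^{-1/4}ds\le e^T\Big(2\int_0^\infty\min\{1,t\}^{-1/2}e^{-t}dt\Big)^{k+1}\le6^{k+1}e^T.
$$

For the second bound, put

$$
v_+=D_{j_{i+1}}^Te^{A^Tt_{i+1}}\cdots D_{j_k}^Te^{A^Tt_k}z,\qquad v_-=D_{j_i}e^{At_{i-1}}\cdots D_{j_1}e^{At_0}b_l,
$$

with $v_-=b_l$ if $i=0$. On a cell,

$$
h=\big\langle e^{A^T(s_{i+1}-\bar s_i)}v_+,\ e^{A(\bar s_i-s_i)}v_-\big\rangle .
$$

The two vectors depend on variables on opposite sides of the cut. The trace norm of a product of operators is at most the product of their Hilbert–Schmidt norms, so

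$$
\tau_i^2\le\beta^4\int_Xe^{-2\alpha t_i}\|v_+\|^2\|v_-\|^2.
$$

Sum over cells and modes, and extend the integration to all $t\in\mathbb R_+^{k+1}$. The variable $t_i$ contributes $1/(2\alpha)$. By (7), each of the other $k$ variables contributes at most $\theta$. ∎

For parabolic systems, the next estimate replaces Proposition 3.

**Proposition 5.** If the LSS is $\mu$-parabolic, then on every cell

$$
\int_Xh^2\le(16\kappa^2\mu)^{k+1}|\mathcal J|^{3/4}\|h\|_\square^{1/4}.
$$

*Proof.* Put $\bar s_k=T$. On the cell, $h=z^TY_k(s_k)\cdots Y_0(s_0)b_l$, where

$$
Y_0(s)=e^{A(\bar s_0-s)},\qquad Y_i(s)=e^{A(\bar s_i-s)}D_{j_i}e^{A(s-\bar s_{i-1})}.
$$

For $\nu\ge1$, the identity $A^\nu e^{At}=(Ae^{At/\nu})^\nu$ gives $\|A^\nu e^{At}\|/\nu!\le(e\mu/t)^\nu$.

For each integer $\nu\ge2$, the points of $J_i$ whose distance from the nearer endpoint lies between $2^{-\nu}|J_i|$ and $2^{1-\nu}|J_i|$ form two intervals of length $2^{-\nu}|J_i|$. Cut each into $\lceil6\mu\rceil$ equal pieces. The pieces $J'$ partition $J_i$ up to a null set and satisfy

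$$
\operatorname{dist}(J',\partial J_i)\ge6\mu|J'|,\qquad\sum_{J'}|J'|^{3/4}\le4\mu|J_i|^{3/4}.
$$

On a piece, expand $Y_i$ in powers of $(s-\inf J')/|J'|$. For each exponential, the norms of the coefficients have sum at most $\beta\sum_{\nu\ge0}(e/6)^\nu\le2\beta$. For $Y_i$, the sum is at most $4\kappa^2$.

Thus, on a product $\mathcal J'$ of pieces, $h$ is a series of products $g_0\cdots g_k$ with $|g_i|\le1$, whose coefficients have absolute sum at most $(4\kappa^2)^{k+1}$. The dependence on $l$ is absorbed in $g_0$. Integrating this series against $h$, and also using $|h|\le\kappa^{k+1}$, we find that the integral of $h^2$ over $\mathcal J'$ is at most

$$
(4\kappa^2)^{k+1}\min\{\|h\|_\square,|\mathcal J'|\}\le(4\kappa^2)^{k+1}\|h\|_\square^{1/4}|\mathcal J'|^{3/4}.
$$

Summing over $\mathcal J'$ proves the claim. ∎

It remains to relate $\|h\|_\square$ to trajectories. We use V. A. Markov's inequality [17]: a real polynomial $f$ of degree at most $N$ satisfies

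$$
\|f^{(j)}\|_{L_\infty(-1,1)}\le\frac{N^{2j}}{1\cdot3\cdots(2j-1)}\|f\|_{L_\infty(-1,1)}.
$$

After rescaling, the coefficient of degree $j$ of $f$ has absolute value at most $\frac{(2N)^{2j}}{(2j)!}\|f\|_{L_\infty(0,1)}$.

**Proposition 6.** For an admissible LSS, every cell and every integer $N\ge k+1$,

$$
\|h\|_\square\le4^{k+1}\frac{(2N)^{2k+2}}{(2k+2)!}\Big(\sqrt T\rho_T(z)+e^{21\kappa T-3N}\Big).
$$

*Proof.* Fix test functions $g_0,\dots,g_k$ and extend them by zero. At the cost of a factor $2^k$, assume that $0\le g_i\le1$ for $i\ge1$. Define an input by $u_l(t)=\delta_lg_0(t,l)$, so that $\|u(t)\|\le1$. For $\lambda\in[0,1]^{k+1}$, let $f(\lambda)=z^Tx(T)$, where

$$
\dot x=Ax+\lambda_0\mathbf 1_{J_0}(D_{j_0}x+B_{j_0}u)+\sum_{i=1}^k\lambda_ig_iD_{j_i}x,\qquad x(0)=0. \tag{22}
$$

The functions $\lambda_0\mathbf 1_{J_0}$ and $\lambda_ig_i$ are weak-$*$ limits of indicators of finite unions of intervals $S_i\subset J_i$. The $J_i$ are disjoint. With these indicators, (22) becomes system (1) in mode $j_i$ on $S_i$ and in mode 1 elsewhere, with input $\mathbf 1_{S_0}u$. The solutions are bounded and equicontinuous, and every uniform limit solves (22). Hence

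$$
|f(\lambda)|\le\sqrt T\rho_T(z).
$$

Iterating the variation of constants formula gives $f=\sum_{\nu\ge1}f_\nu$. Here $f_\nu$ is homogeneous of degree $\nu$, and $|f_\nu|\le(\kappa T)^\nu/\nu!$ on the cube. The terms of degree greater than $N$ have absolute sum at most $e^{-3N}\exp(e^3\kappa T)\le e^{21\kappa T-3N}$.

For $\epsilon\in\{0,1\}^{k+1}$, apply Markov's inequality to $t\mapsto\sum_{\nu\le N}f_\nu(\epsilon)t^\nu$. We obtain

$$
|f_{k+1}(\epsilon)|\le\frac{(2N)^{2k+2}}{(2k+2)!}\Big(\sqrt T\rho_T(z)+e^{21\kappa T-3N}\Big).
$$

The forcing term of (22) carries the factor $\lambda_0$, and the intervals $J_i$ are ordered in time. So the coefficient of $\lambda_0\cdots\lambda_k$ in $f_{k+1}$ is exactly $\int_Xh\,g_0\cdots g_k$. By inclusion–exclusion, this coefficient equals $\sum_\epsilon(-1)^{k+1-|\epsilon|}f_{k+1}(\epsilon)$. The sum has $2^{k+1}$ terms, and the claim follows. ∎

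Finally, we combine the propositions. Let $\|z\|=1$, and assume first that $a$ exceeds a sufficiently large constant. Put $K=\lceil2a/\gamma\rceil$, and choose $T=ca\ge1$ so that $2^Ke^{-\alpha T}\le e^{-2a}$.

The terms of (3) with $k>K$ contribute at most $ce^{-2a}$. For $k\le K$, insert the weight $\exp(\alpha(\sum_it_i-T))$ on the region $\sum_it_i>T$. This shows that the region contributes at most $ce^{-\alpha T}(2\theta)^k$. Therefore

$$
z^T\mathcal Pz\le ce^{-2a}+\sum_{k=0}^K\ \sum_{j_0,\dots,j_k}\ \sum_{\mathcal J}\int_Xh^2. \tag{23}
$$

Let $\Delta$ be the supremum of $\|h\|_\square$ over the terms of this sum. By Proposition 6, for every integer $N\ge K+1$,

$$
\Delta\le e^{ca}\min\{(2N)^{2K+2},e^{2N}\}\big(\rho_T(z)+e^{-3N}\big). \tag{24}
$$

*The general case.* Apply Proposition 3 with $w=w_k=\lceil\theta^ke^{2a}\rceil$. By (21), the first terms in (18) have sum at most $c\sum_{k\le K}k\theta^k/w_k\le ca^2e^{-2a}$. For the second terms, note that

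$$
w_k^{k/2}\le2^{k/2}\exp\Big(\frac k2\max\{2a-\gamma k,0\}\Big)\le2^{k/2}e^{a^2/(2\gamma)}.
$$

The number of mode sequences, the volume sum in (21) and all remaining factors in (18) are at most $e^{ca\log a}$. Hence

$$
z^T\mathcal Pz\le ca^2e^{-2a}+e^{ca\log a}\big(e^{a^2/(2\gamma)}\Delta\big)^{1/4}.
$$

Take $N=\lceil a^3\rceil$ in (24), so that $\Delta\le e^{ca\log a}(\rho_T(z)+e^{-3a^3})$. For $c_1$ large and $L_0(a)=\exp\big(a^2/(2\gamma)+c_1a\log a\big)$, it follows that

$$
\rho_T(z)\le\frac1{L_0(a)}\quad\Longrightarrow\quad z^T\mathcal Pz\le ca^2e^{-2a}. \tag{25}
$$

*The parabolic case.* Proposition 5, (21) and (23) give $z^T\mathcal Pz\le ce^{-2a}+\mu^{ca}\Delta^{1/4}$. Take $N=\lceil c_2a\log\mu\rceil$. If $\rho_T(z)\le e^{-3N}$, then (24) gives $\Delta\le2e^{ca-N}$. For $c_2$ large, (25) thus holds with $L_0(a)=e^{3N}\le\mu^{ca}$.

In both cases, apply (25) with $a'=a+2\log a$ in place of $a$, and with the corresponding horizon. If its hypothesis holds, then $\|z\|_{\mathcal P}\le e^{-a}$, because $a$ is large. Otherwise,

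$$
\|z\|_{\mathcal P}\le c\le cL_0(a')\rho_T(z).
$$

The factor $cL_0(a')$ is at most $L(a)$ once the constant in Theorem 1 is large enough. This proves (8a) for large $a$. For smaller $a$, use the inequality at a fixed large value and increase the constant. Longer horizons are covered because $\rho_T$ is nondecreasing in $T$. ∎
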